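# Beyond Residual Faithfulness: Identifying and Learning Location-Scale Noise Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the causal graph of a location-scale noise model with hidden variables can be identified and learned. Bow-free graphs are known to be identifiable under two faithfulness-type assumptions on residuals, and consistently estimable under five further conditions on the search and its tests. We replace the two assumptions by a strictly weaker minimality property and prove that it is typical. For compact nonparametric classes such as Lipschitz balls, and every mechanism without exact cancellations, it holds on an open dense set of noise laws. For compact classes we also remove all five conditions: minimality alone gives strong consistency and an explicit finite-sample error bound. Finally, we determine when bounds on the mechanisms can be dropped. For positive, mildly regular densities and arbitrary Borel mechanisms, agreement with a bow-free graph can be tested consistently if and only if the graph is arid. Every other bow-free graph gives a problem that is identifiable but has no consistent estimator.

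## 1 Introduction

Restrictions on structural equations can determine causal relations that conditional independence leaves open. Without hidden variables, location-scale models are identifiable under suitable conditions (Immer et al., 2023) and can be learned consistently (Xia et al., 2026). With hidden variables, recovery guarantees exist for linear non-Gaussian models on bow-free graphs (Wang and Drton, 2023) and for nonlinear models with correlated Gaussian errors (Li et al., 2024). For general noise, the additive theory assumes residual faithfulness (Maeda and Shimizu, 2021; Ashman et al., 2023; Pham et al., 2026).

The closest work is *Beyond Additivity* (Anonymous, 2027), cited below as [BA], which introduces the location-scale model LSNM-UV. Its Theorem 3 identifies bow-free graphs under residual irreducibility and residual faithfulness, and it does not show that these assumptions are typical. Its Corollary 6 gives consistency after adding a search-coverage assumption and four statistical conditions. One of these, targeting, requires ordinary regression to find independent residuals whenever they exist.

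This paper weakens the hypotheses of that identifiability theorem and strengthens its conclusion. (i) *Identifiability.* A minimality property, strictly weaker than the two residual assumptions, identifies the graph. It holds for typical noise laws under every mechanism without exact cancellations (Theorem 1), and such mechanisms are themselves typical (Proposition 1). (ii) *Consistency.* For compact residual classes, one estimator recovers the graph of every minimal model, with a finite-sample bound and no coverage, targeting, rate or moment condition (Theorem 2). (iii) *An exact boundary.* Without bounds on the mechanisms, consistent testing is possible exactly for arid graphs (Theorem 3).

Several ingredients are borrowed. Selecting the sparsest representation follows Raskutti and Uhler (2018). Our notion of typicality is that of Boeken et al. (2024), and one step uses a polynomial argument in the manner of Meek (1995). Regression by minimizing dependence is due to Mooij et al. (2009), and Tramontano et al. (2024) use it for linear models on a known mixed graph. Arid graphs come from Drton et al. (2011) and Shpitser et al. (2018). Theorem 3 uses the factorization of Tian and Pearl (2002), the telescoping hidden variables of Shpitser and Pearl (2006) and Evans (2021), and testing arguments of the kind in Dembo and Peres (1994). Gunsilius (2021) proves a related non-testability result for instrumental variables.

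## 2 Preliminaries

**Identifiability and consistency.** Each model has an observed law $P$ and a target graph $G$.

**Definition 2.1.** The graph is *identifiable* over a class of models if models in the class with the same observed law have the same graph. A procedure based on $n$ i.i.d. observations is *consistent* if, in each model, it is correct with probability tending to one. It is *strongly consistent* if it is almost surely correct for all large $n$.

**Mixed graphs.** An acyclic directed mixed graph (ADMG) on $X=\{1,\dots,p\}$, $p\ge2$, has directed and bidirected edges and no directed cycle.

**Definition 2.2 (Bow-free ADMG and cost).** An ADMG is *bow-free* if no two vertices are joined by edges of both kinds. Its *cost* is the pair (number of bidirected edges, number of directed edges), ordered lexicographically.

**Definition 2.3 (Arid ADMG).** A set $C$ with $|C|\ge2$ is a *C-tree with root* $y\in C$ if, in the subgraph induced on $C$, the bidirected edges connect all vertices and every vertex has a directed path to $y$. An ADMG is *arid* if it has no C-tree.

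DAGs and ancestral ADMGs are arid, and arid graphs are bow-free. The chain $1\to2\to3\to4$ with $1\leftrightarrow3$, $1\leftrightarrow4$ and $2\leftrightarrow4$ is bow-free but not arid.

## 3 The Causal Model

We use the model of [BA]. Take a DAG on $V=X\cup U$, where $U$ is hidden. Let $K_v$ and $Q_v$ be the observed and hidden parents of $v$. Then

$$
x_v=f_v^1(x_{K_v})+g_v^1(x_{K_v})\,\eta_v,\qquad \eta_v=f_v^2(x_{Q_v})+g_v^2(x_{Q_v})\,\epsilon_v , \tag{1}
$$

with positive scales and independent non-degenerate noises $\epsilon_v\sim\mu_v$. We call the functions in (1) the *mechanism* and $\mu=(\mu_v)$ the *noise law*.

For $i\in X$, the effective noise $\eta_i$ is a function of the noises indexed by $N_i=\{i\}\cup Q_i\cup\mathrm{an}(Q_i)$. The target graph $G$ has $j\to i$ when $j\in K_i$, and $i\leftrightarrow j$ when $N_i\cap N_j\ne\varnothing$. Throughout, $G$ is bow-free.

### 3.1 Residuals and minimality

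For each $i$ and $R\subseteq X\setminus\{i\}$, fix a nonempty class $\mathcal H_i[R]$ of *admissible residuals*

$$
h=\frac{x_i-f(x_R)}{g(x_R)},\qquad f,g\text{ Borel},\quad g>0 .
$$

This is $\mathcal H_i(X\setminus R)$ in [BA]. As there, we consider models whose structural residual $\eta_i$ belongs to $\mathcal H_i[K_i]$.

The classes are *compact* if they are compact sets of continuous functions under locally uniform convergence. By Arzelà–Ascoli, an example is given by the *$L$-Lipschitz classes*, $L\geq1$: all $f$ and $\log g$ that are $L$-Lipschitz and at most $L$ in absolute value at the origin.

The residual assumptions of [BA] are the following.

- **(RI)** Each $h\in\mathcal H_i[R]$ is statistically dependent on $\epsilon_v$ for every $v\in N_i\cup(K_i\setminus R)$.
- **(RF)** Two admissible residuals that are dependent on the same $\epsilon_v$ are dependent on each other.

**Definition 3.1 (Fit and minimality).** An ADMG $H$ *fits* $P$ if there are $h_i\in\mathcal H_i[\mathrm{pa}_H(i)]$ such that $h_i\perp\!\!\!\perp h_j$ for all distinct $i,j$ with no bidirected edge between them. It *fits jointly* if the residuals can be chosen so that $h_I\perp\!\!\!\perp h_J$ for all disjoint sets $I,J$ with no bidirected edge between them. A model is *minimal* if every bow-free $H\neq G$ that fits $P$ costs more than $G$.

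The true graph always fits jointly, with $h=\eta$.

### 3.2 Bow-free ADMG identifiability

Through (1), each residual is a function of $\epsilon\in\mathbb R^V$. Say that such a function *uses* $v$ if changing $\epsilon_v$ alone can change its value.

**Assumption 1 (No exact cancellation).** If $h\in\mathcal H_i[R]$ uses no vertex of $R$, then it uses every vertex of $N_i\cup(K_i\setminus R)$.

This assumption does not involve the noise law. It holds as soon as (RI) holds for one noise law. It can be checked through interventions. Let $y_{i,R,r}(\epsilon)$ be the value of $x_i$ when the equations for $R$ are replaced by $x_R=r$, and put $y_{i,R}=y_{i,R,0}$.

**Lemma 1.** *If $h=(x_i-f(x_R))/g(x_R)$ uses no vertex of $R$, then $y_{i,R,r}=f(r)+g(r)h$ for every $r$. In particular, $h$ is an increasing affine image of $y_{i,R}$, and it is affine and strictly increasing in $\epsilon_i$.*

Let $\mathcal M_L$ be the set of mechanisms whose components $f_v^1,f_v^2,\log g_v^1,\log g_v^2$ obey the bounds of the $L$-Lipschitz classes. Give it the locally uniform topology.

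**Proposition 1.** *For every DAG, Assumption 1 holds on an open dense subset of $\mathcal M_L$, whatever the residual classes.*

**Theorem 1 (Identifiability).**

*(a) For arbitrary residual classes, the graph is identifiable over the minimal models. Every model satisfying (RI) and (RF) is minimal.*

*(b) Suppose the admissible residuals are locally Lipschitz. Fix a locally Lipschitz mechanism satisfying Assumption 1. The set $\mathcal O$ of noise laws that make the model minimal is dense in total variation.*

*(c) If the classes are also compact, then $\mathcal O$ is open in the weak topology. Moreover, each noise law with smooth positive densities is a total-variation limit of such laws in $\mathcal O$.*

Part (a) is elementary and contains [BA, Theorem 3]. The work is in (b), where infinitely many competing residuals must be excluded at once. After a small perturbation of the noise, independence forces every competitor to satisfy Lemma 1. This leaves finitely many competitors up to affine maps. The proofs are in Appendices A.1 and A.2.

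**Remark 1 (The extension is strict).** Take $x_1=\epsilon_1$ and $x_2=x_1+\epsilon_2$, with the $L$-Lipschitz classes. The admissible residual $x_1-x_2=-\epsilon_2$ violates (RI) for every noise law. Assumption 1 holds by Lemma 1, so Theorem 1 applies to an open dense set of noise laws.

## 4 Statistical Consistency

Regression can miss independent residuals even on three vertices. Let

$$
x_1=u+\epsilon_1,\qquad x_2=x_1+\epsilon_2,\qquad x_3=x_2+u+\epsilon_3,
$$

with $u$ and the noises standard normal. Then $x_3-x_2$ is independent of $x_2-x_1$, but $x_3-E[x_3\mid x_2]$ has covariance $-1/3$ with it. We therefore minimize dependence directly.

**The estimator.** Let $\varphi$ be the feature map of the kernel $e^{-(a-b)^2/2}$. For a law $\nu$, put

$$
D_\nu(h,h')=\big\|E_\nu[\varphi(h)\otimes\varphi(h')]-E_\nu\varphi(h)\otimes E_\nu\varphi(h')\big\| .
$$

This is the square root of HSIC (Gretton et al., 2005). It vanishes exactly under independence, because the Gaussian kernel on $\mathbb R^2$ is characteristic (Sriperumbudur et al., 2010). For compact classes, define

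$$
\Delta_\nu(H)=\min_{h_i\in\mathcal H_i[\mathrm{pa}_H(i)]}\ \ \max_{i\ne j,\ i\not\leftrightarrow j\text{ in }H}D_\nu(h_i,h_j),
$$

where an empty maximum is zero. Dominated convergence and compactness show that the minimum is attained. Hence $H$ fits $P$ exactly when $\Delta_P(H)=0$.

Let $P_n$ be the empirical law. The estimate $\widehat G_n$ is a cheapest bow-free $H$ with $\Delta_{P_n}(H)\le\tau_n$.

**The margin.** Let $\delta$ be the smallest $\Delta_P(H)$ over bow-free $H\ne G$ that cost no more than $G$, with $\delta=1$ if there is none. The model is minimal exactly when $\delta>0$. Choose a compact set $\Omega$ with $P(\Omega^c)\le\delta/128$. Let $\mathcal N<\infty$ be such that each $\bigcup_R\mathcal H_i[R]$ has a $\delta/128$-net of size at most $\mathcal N$ in the supremum norm on $\Omega$.

**Theorem 2 (Graph recovery).** *For compact classes and any minimal model, if $12/\sqrt n\le\tau_n<\delta/2$, then*

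$$
\Pr(\widehat G_n\ne G)\le p^2e^{-n\tau_n^2/32}+p^2\mathcal N^2e^{-n\delta^2/8192}.
$$

*In particular, $\tau_n=n^{-1/4}$ gives strong consistency over all minimal models.*

The proof is in Appendix A.3. The estimator need not know $\delta$. For $\alpha\in(0,1)$, the choice $\tau_n=12\sqrt{\log(2p^2/\alpha)/n}$ gives error probability at most $\alpha$ once $n\ge8192\,\delta^{-2}\log(2p^2\mathcal N^2/\alpha)$. Combining Theorem 2 with Section 3 gives the following.

**Corollary 1.** *Use the $L$-Lipschitz classes and $\tau_n=n^{-1/4}$. For every DAG with a bow-free target, there is an open dense set of mechanisms in $\mathcal M_L$, each with an open dense set of noise laws, on which $\widehat G_n$ is strongly consistent. It is also strongly consistent on every model satisfying (RI) and (RF).*

## 5 Consistency Without Bounds on the Mechanisms

Now let all Borel residuals be admissible. Call a law *regular* if it has an almost everywhere positive density $\rho$ with

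$$
\|\rho(\cdot+t)-\rho\|_1=O(|t|^\beta)\quad\text{for some }\beta>0 .
$$

The exponent and the constant are unknown, and no moments are required.

**Theorem 3 (The boundary of consistency).** *For a bow-free ADMG $H$, the following are equivalent.*

*(a) $H$ is arid.*

*(b) Among regular laws, those that $H$ fits jointly form a closed set in total variation.*

*(c) There is a test, strongly consistent over all regular laws, of whether $H$ fits jointly.*

*If $H$ is not arid, there is no consistent test even over bow-free models (1) with smooth positive densities satisfying $\|\nabla\rho\|_1\le C_H$, for a constant $C_H$ depending only on $H$.*

On an arid graph, each location and scale function can be computed from the density by integration, division and taking quantiles. These operations are continuous. On a C-tree, hidden variables can cancel a large oscillating effect except on a rare event. Adding such effects on ever rarer events leads out of the model. The proofs are in Appendices A.4–A.6.

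For a family $\mathcal C$ of graphs, call a model *$\mathcal C$-minimal* if its graph is the unique cheapest member of $\mathcal C$ that fits jointly. The graph is identifiable over these models.

**Corollary 2.** *If every graph in $\mathcal C$ is arid, one estimator is strongly consistent over all $\mathcal C$-minimal models with regular laws. Every bow-free non-arid $H$ belongs to a pair $\mathcal C=\{H,H^+\}$ of bow-free graphs for which no estimator is consistent over those models.*

## 6 Discussion and Limitations

As in [BA], identifiability holds within a class: a non-minimal model with a costlier graph may share the law of a minimal one. Typicality is topological and gives no lower bound on $\delta$. We prove that minimality is open and dense for compact Lipschitz classes, and we do not prove this for the unrestricted classes of Corollary 2. Compactness takes the place of the five conditions in [BA] and is not implied by them. The estimators search over all graphs and require global optimization, so their guarantees are statistical and not computational.

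## A Technical Appendix

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Fix $\epsilon$ and $r$. Go through $k\in R$ in topological order, replacing $\epsilon_k$ by the value that makes $x_k=r_k$. This is possible because $x_k$ is affine and strictly increasing in $\epsilon_k$, and earlier variables are unaffected.

At the resulting point $\epsilon'$, every variable has its intervened value. Since $h$ uses no vertex of $R$,

$$
h(\epsilon)=h(\epsilon')=\frac{y_{i,R,r}(\epsilon)-f(r)}{g(r)} .
$$

The remaining claims follow by taking $r=0$ and applying (1) at $i$. □

*Proof of Proposition 1.* By Lemma 1, it is enough to have the following for all $i$ and $R$.

1. If $R\cap N_i=\varnothing$, then $y_{i,R}$ uses every $v\in N_i\cup(K_i\setminus R)$.
2. If $R\cap N_i\ne\varnothing$, then the functions $1,y_{i,R},y_{i,R,r}$ are linearly independent for some $r$.

Indeed, in the second case every residual with regressors $R$ must use a vertex of $R$.

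Each single requirement is met by some real-analytic mechanism in $\mathcal M_L$. Set all scales to one, and set all locations to zero except along one path.

For requirement 1, choose a directed path from $v$ to $i$ that avoids $R$. Let the location at each later vertex be the value of its predecessor. Then $y_{i,R}$ is the sum of the noises on the path.

For requirement 2, choose a path $k\to\cdots\to u\to i$ with $u\in Q_i$ whose only vertex in $R$ is $k$. Use the same construction, but with $f_i^2=\sin x_u$. Then $y_{i,R,r}=\sin(r_k+S)+\epsilon_i$, where $S$ is the sum of the interior noises. Taking $r_k=\pi$ gives linear independence.

In each case the requirement is witnessed by a nonzero difference or determinant of evaluations at finitely many fixed points. This quantity is continuous in the mechanism, so it is nonzero on an open set.

That set is also dense. Real-analytic mechanisms are dense in $\mathcal M_L$: convolve each component with a narrow Gaussian and restore its value at zero. The set $\mathcal M_L$ is convex in the components $f,\log g$. On the segment from an analytic mechanism to the example above, the witnessing quantity is analytic and not identically zero, so its zeros are isolated.

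Intersecting finitely many open dense sets completes the proof. □

### A.2 Proof of Theorem 1

Say that $H$ *covers* $G$ if $i\leftrightarrow j$ in $H$ whenever

$$
N_i\cap N_j\ne\varnothing\qquad\text{or}\qquad j\in K_i\setminus\mathrm{pa}_H(i). \tag{2}
$$

A covering graph contains all bidirected edges of $G$. If it has no others, then it contains all directed edges of $G$, because $G$ is bow-free. So every covering graph other than $G$ costs more than $G$.

**Part (a).** The graph of a minimal model is the unique cheapest bow-free graph that fits $P$. It is therefore determined by $P$.

Assume (RI) and (RF), and let $H$ fit with residuals $h$. In either case of (2), (RI) makes $h_i$ and $h_j$ dependent on a common noise; in the second case we use $j\in N_j$. By (RF) they are dependent. Thus $H$ covers $G$.

**Part (b).** Fix a noise law $\mu$.

*Step 1: the perturbation.* Call a pair $(y_{i,R},y_{j,R'})$ *linked* if both functions use some common vertex $v$. There are finitely many linked pairs. For each, choose events $E=\{y_{i,R}\le a\}$ and $F=\{y_{j,R'}\le b\}$ whose indicators use $v$. Choose one finite set $\Lambda\subset\mathbb R$ such that all these indicators still use the relevant vertex when restricted to $\Lambda^V$.

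Let $\kappa$ be a law with an atom at every rational and a Gaussian component. Consider

$$
\tilde\mu_v=w_v\mu_v+w'_v\kappa+\sum_{a\in\Lambda}w_{v,a}\,\delta_a ,
$$

where $\delta_a$ is a point mass and the weights of each vertex range over a simplex. Eliminate one weight per vertex. Then $\Pr(E\cap F)-\Pr(E)\Pr(F)$ is a polynomial in the remaining weights.

This polynomial is nonzero. Each of the three probabilities has degree at most one in the weights of $v$. Both $\Pr(E)$ and $\Pr(F)$ have degree exactly one in them, as evaluation at point masses shows. Their product therefore has degree two.

We can thus choose positive weights, with every $w_v$ arbitrarily close to one, at which none of these polynomials vanishes. Under this $\tilde\mu$, every linked pair is dependent.

*Step 2: residuals do not use their regressors' noises.* Let a bow-free $H$ fit the law generated by $\tilde\mu$, with residuals $h$. We show that $h_i$ uses no vertex of $\mathrm{pa}_H(i)$, by induction along a topological order of $H$.

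Let $k\in\mathrm{pa}_H(i)$. Bow-freeness gives $h_i\perp\!\!\!\perp h_k$. By the induction hypothesis and Lemma 1, $h_k$ is affine and strictly increasing in $\epsilon_k$. Fix rational values for all other noises. On the resulting line, $h_i=\gamma(h_k)$ for a locally Lipschitz $\gamma:\mathbb R\to\mathbb R$.

Let $Z_0=\{z:\Pr(h_i=\gamma(z))=0\}$. Independence and Fubini's theorem give

$$
\Pr\big(h_k\in Z_0,\ h_i=\gamma(h_k)\big)=0 .
$$

The fixed rational values have positive probability, and $\epsilon_k$ has a Gaussian component. Hence $Z_0$ is Lebesgue null. So is $\gamma(Z_0)$, since $\gamma$ is locally Lipschitz.

Outside $Z_0$, the values of $\gamma$ are atoms of $h_i$, of which there are countably many. Thus the interval $\gamma(\mathbb R)$ is null, and $\gamma$ is constant. By continuity and density of the rationals, $h_i$ does not use $k$.

*Step 3: covering.* By Step 2 and Lemma 1, each $h_i$ is an invertible affine image of $y_{i,\mathrm{pa}_H(i)}$. If (2) holds, Assumption 1 shows that $h_i$ and $h_j$ use a common vertex. The corresponding pair is linked, so $h_i$ and $h_j$ are dependent. Thus $H$ covers $G$, and $\tilde\mu\in\mathcal O$.

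**Part (c).** Suppose $\mu^m\to\mu$ weakly and a fixed $H$ fits each corresponding law, with residuals $h^m$. By compactness, a subsequence converges locally uniformly to admissible residuals $h$. Since $\epsilon\mapsto x$ is continuous, the law of $h^m$ under $\mu^m$ converges weakly to that of $h$ under $\mu$. Independence passes to weak limits, so $H$ fits at $\mu$.

The complement of $\mathcal O$ is therefore a finite union of closed sets.

For the last claim, write $\tilde\mu_v=w_v\mu_v+(1-w_v)\kappa_v$, and convolve $\kappa_v$ with a narrow Gaussian. By openness, the law stays in $\mathcal O$. Its $v$th component is within $1-w_v$ of $\mu_v$ in total variation, and it is smooth and positive if $\mu_v$ is. □

### A.3 Proof of Theorem 2

We use McDiarmid's (1989) inequality. If changing one of $n$ independent arguments changes a function by at most $c$, then it exceeds its mean by $t$ with probability at most $e^{-2t^2/(nc^2)}$.

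Fix $h,h'$. Since $\|\varphi\|=1$, the error $|D_{P_n}-D_P|$ is at most the sum of the norms of the errors in the three empirical means. This sum has expectation at most $3/\sqrt n$. Changing one observation changes it by at most $6/n$. Hence

$$
\Pr\big(|D_{P_n}(h,h')-D_P(h,h')|>3/\sqrt n+t\big)\le e^{-nt^2/18}. \tag{3}
$$

**The true graph is accepted.** Apply (3) to the structural residuals, with $t=3\tau_n/4$ and $3/\sqrt n\le\tau_n/4$. This gives $\Delta_{P_n}(G)\le\tau_n$, except with probability at most $p^2e^{-n\tau_n^2/32}$.

**Its competitors are rejected.** Put $\varepsilon=\delta/128$. We have $\|\varphi(a)-\varphi(b)\|\le\min(|a-b|,2)$. Replacing both residuals by their nearest net points therefore changes $D_\nu$ by at most $4(\varepsilon+2\nu(\Omega^c))$.

For $\nu=P$, this is at most $12\varepsilon$. For $\nu=P_n$, it is at most $20\varepsilon$ unless $P_n(\Omega^c)>2\varepsilon$. That event has probability at most $e^{-2n\varepsilon^2}=e^{-n\delta^2/8192}$.

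Apply (3) with $t=\delta/8$ to the at most $\binom p2\mathcal N^2$ pairs of net points. Outside an event of total probability at most $p^2\mathcal N^2e^{-n\delta^2/8192}$, all residual pairs for distinct variables satisfy

$$
|D_{P_n}-D_P|\le32\varepsilon+3/\sqrt n+\delta/8\le\delta/2 .
$$

Every bow-free $H\ne G$ costing no more than $G$ then has $\Delta_{P_n}(H)\ge\delta/2>\tau_n$. This proves the bound. For $\tau_n=n^{-1/4}$ the bound applies for large $n$ and is summable, so Borel–Cantelli gives strong consistency. □

### A.4 Arid graphs

**Lemma 2.** *Let $H$ be arid, and let all densities below be positive almost everywhere.*

*(i) The residuals of a joint fit of $H$ to $\rho$ are unique, up to increasing affine maps and null sets.*

*(ii) If $H$ fits every $\rho_n$ jointly and $\rho_n\to\rho$ in $L^1$, then $H$ fits $\rho$ jointly.*

*Proof.* Number the vertices topologically. For $C\subseteq X$, a *$C$-kernel* is an almost everywhere positive function $q$ on $\mathbb R^p$ with $\int q\,dx_C=1$ for almost every $x_{X\setminus C}$. For $S\subseteq C$, define

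$$
\mathsf M_Sq=\int q\,dx_{C\setminus S},\qquad
\mathsf F_Sq=\prod_{k\in S}\frac{\mathsf M_{C_{\le k}}q}{\mathsf M_{C_{<k}}q}.
$$

Both are $S$-kernels. For the second, integrate out the variables of $S$ in reverse order.

*Step 1: recovering the mechanisms.* Let $h_i=(x_i-f_i)/g_i$ be a joint fit to $\rho$. For fixed $x_{X\setminus C}$, the map $x_C\mapsto h_C$ is a triangular bijection. Successive one-dimensional affine substitutions show that the change-of-variables formula holds with Jacobian $\prod_{i\in C}g_i^{-1}$. No differentiability is needed.

Let $\psi_C$ be the density of $h_C$, and set

$$
q_C(x)=\frac{\psi_C(h_C(x))}{\prod_{i\in C}g_i(x_{\mathrm{pa}(i)})}.
$$

This is a $C$-kernel, and $q_X=\rho$. Two identities hold almost everywhere.

- If no directed edge goes from $C\setminus S$ into $S$, then $q_S=\mathsf M_Sq_C$. Indeed, $h_S$ and its scales do not involve $x_{C\setminus S}$, so we may integrate over $h_{C\setminus S}$ instead.
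- If no bidirected edge joins $S$ to $C\setminus S$, then $q_S=\mathsf F_Sq_C$. Indeed, joint fit gives $q_{C'}=q_{C'\cap S}\,q_{C'\setminus S}$ for every $C'\subseteq C$. By the first identity, the factor for $k\in S$ equals $q_{S_{\le k}}/q_{S_{<k}}$. The product telescopes.

Fix $i$ and start from $C=X$. If $C\ne\{i\}$, aridity implies that one of two subsets is proper: the vertices with a directed path to $i$ inside $C$, or the bidirected component of $i$ inside $C$. Apply the matching identity and continue with that subset.

We obtain $q_{\{i\}}=\Phi_i(\rho)$, where $\Phi_i$ is a finite composition of the two operations and depends only on $H$.

Normalize $h_i$ to have median zero and interquartile range one. Then $f_i$ and $g_i$ are, almost everywhere, the median and interquartile range of the density $x_i\mapsto\Phi_i(\rho)(x)$. This proves (i).

*Step 2: continuity.* Suppose $C$-kernels $q^n$ converge almost everywhere to a $C$-kernel $q$. Multiply them by the standard Gaussian density of $x_{X\setminus C}$. The products are probability densities, so they converge in $L^1$ by Scheffé's lemma.

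Their marginals then converge in $L^1$, and almost everywhere along a subsequence. The limits are positive. Along that subsequence, $\mathsf M_Sq^n\to\mathsf M_Sq$ and $\mathsf F_Sq^n\to\mathsf F_Sq$ almost everywhere.

In (ii), we may therefore pass to a subsequence with $\Phi_i(\rho_n)\to\Phi_i(\rho)$ almost everywhere for all $i$. For almost every value of the other coordinates, the limit is a positive density in $x_i$. Its quartiles are thus the limits of the corresponding quartiles.

Consequently, the normalized $f_i^n$ and $g_i^n$ converge almost everywhere to Borel functions $f_i$ and $g_i>0$ of $x_{\mathrm{pa}(i)}$. The residuals $h^n$ converge almost everywhere to the resulting $h$. Since also $\rho_n\to\rho$ in $L^1$, the law of $h^n$ under $\rho_n$ converges weakly to that of $h$ under $\rho$. The required independences pass to the limit. □

### A.5 Non-arid graphs

Let $H$ be bow-free and not arid. Fix a topological order. Let $y$ be the first vertex that is the root of a C-tree, and let $C$ be such a C-tree. Write $W$ for the predecessors of $y$, and put $T=C\setminus\{y\}$ and $J=T\cap\mathrm{pa}_H(y)$. Then $T\subseteq W$, and the induced graph $H[W]$ is arid.

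**Directed part.** Each vertex of $T\setminus J$ chooses one of its children in $T$. This partitions $T$ into directed trees that end at the vertices of $J$. For $v\in T$, set

$$
x_v=\eta_v+\sum_{w\text{ chose }v}x_w .
$$

Then $x_J=A\eta_T$, where $A$ has full row rank and $\mathbf 1^\top A=\mathbf 1^\top$. Let the variables outside $C$ be independent standard normals.

**Hidden part.** Choose a bidirected spanning tree of $C$. Give each of its edges an independent standard normal variable, counted with sign $+$ at one endpoint and $-$ at the other. Let $\zeta_v$ be the signed sum at $v$. The Gaussian vector $\zeta_T$ is non-degenerate, because the incidence matrix of a tree with one row deleted is invertible.

Put $s=\sum_{v\in T}\zeta_v=-\zeta_y$. By bow-freeness, no tree edge joins $y$ to $J$, so $s\perp\!\!\!\perp\zeta_J$. Write

$$
A\zeta_T=\Gamma\zeta_J+Z,\qquad Z\perp\!\!\!\perp\zeta_J .
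$$

Summing coordinates gives $\mathbf 1^\top\Gamma=0$ and $s=\mathbf 1^\top Z$. The square matrix $\Gamma$ is therefore singular. Choose $z\in\mathbb R^J$ and $j\in J$ with $\Gamma z=0$ and $z_j=1$.

**Rare shifts.** Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to one exactly on $[-3,3]$, and positive exactly on $(-4,4)$. Take numbers $t_1\ge10$ and $t_{l+1}\ge t_l+10$.

For $k\in\{1,2,\dots,\infty\}$, use $\zeta_j$ and an independent hidden uniform variable to draw an index $M$. It equals $l$ with conditional probability $\omega(\zeta_j-t_l)$ for $1\le l\le k$, and equals $0$ otherwise.

Put $a_0=0$, $a_l=2^{-l}$ for $l\ge1$, and

$$
F_l(s)=\sum_{m=1}^l10^m\cos(2^m\pi s),\qquad c_l(s)=F_l(s+a_l)-F_l(s).
$$

The functions $F_l$ have period one. Shifting by $a_l$ leaves every term with $m>l$ unchanged, so $c_l=F_k(\cdot+a_l)-F_k$ for all finite $k\ge l$. For $l\geq1$ the shift reverses the sign of term $l$, which gives

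$$
|c_l(s)|\ge\tfrac79\,10^l\quad\text{whenever }|\cos(2^l\pi s)|\ge\tfrac12. \tag{4}
$$

With independent fair bits $b_v\in\{0,1\}$ and an independent standard normal $\epsilon_y$, complete the construction by

$$
\eta_v=\zeta_v+b_v+a_M\mathbf 1\{v=j\}\quad(v\in T),\qquad x_y=c_M(s)+\epsilon_y .
$$

Call the observed law $P^{(k)}$. For finite $k$, it depends only on $t_1,\dots,t_k$.

**Lemma 3.** *For every such sequence $(t_l)$:*

*(i) Each $P^{(k)}$, $k\le\infty$, has a smooth positive density with $\|\nabla\rho\|_1\le C_H$, and so is regular.*

*(ii) For finite $k$, $P^{(k)}$ comes from a model (1) with graph $H$. The law $P^{(\infty)}$ comes from a model (1) with a bow-free graph $H^+$ that costs more than $H$ and does not depend on $(t_l)$.*

*(iii) $H$ does not fit $P^{(\infty)}$ jointly.*

*Proof of (i).* Put $\omega_l=\omega(\cdot-t_l)$ and $\omega_0=1-\sum_{1\le l\le k}\omega_l$. Let $\phi_T$ and $\phi$ be the densities of $\zeta_T$ and $\epsilon_y$. The density of $x_C$ is the locally finite sum

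$$
2^{-|T|}\sum_{b,l}\phi_T(\zeta)\,\omega_l(\zeta_j)\,\phi\big(x_y-c_l(\mathbf 1^\top\zeta)\big),
\qquad \zeta=\eta_T(x)-b-a_le_j .
$$

Here $\eta_T(x)$ is linear with determinant one, and $e_j$ is a coordinate vector. The sum is smooth. It is positive because $\omega_0(\eta_j)=0$ implies $|\eta_j-t_l|\le3$ for some $l$, and then $\omega_l(\eta_j-a_l)>0$.

Since $|c_l'|\le7\cdot20^l$, termwise differentiation bounds $\|\nabla\rho\|_1$ by a constant times

$$
1+\sum_{l\ge1}20^l\Pr(\zeta_j>10l-4)<\infty .
$$

*Proof of (ii).* Use the directed edges of $H$, one hidden root for each bidirected edge, and the uniform variable as a private hidden parent of $j$. The mechanisms ignore the edges not selected above, and $\epsilon_v=b_v$ for $v\in T$.

The sum $\mathbf 1^\top x_J$ differs from $s+a_M$ by an integer. For finite $k$, therefore,

$$
x_y=F_k(\mathbf 1^\top x_J)-F_k(-\zeta_y)+\epsilon_y .
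$$

This has the form (1), with graph $H$.

For $k=\infty$, delete the edges into $y$ from observed vertices. Make the uniform variable and the tree-edge variables at $j$ additional hidden parents of $y$. Then $c_M(s)$ is a function of the hidden parents of $y$.

The new bidirected edges include $y\leftrightarrow j$, and all of them join $y$ to vertices of $T$. No such vertex is a child of $y$. The resulting graph $H^+$ is thus bow-free and costs more than $H$.

*Proof of (iii).* Suppose that $h$ is a joint fit. Put $\eta_v=x_v$ for $v\in W\setminus T$. Both $h_W$ and $\eta_W$ are joint fits of the arid graph $H[W]$ to the law of $x_W$. By Lemma 2(i), they agree up to coordinatewise affine maps. Bow-freeness then gives

$$
h_y\perp\!\!\!\perp\eta_J .
$$

The vector $\eta_J$ has a positive density. For each $l\geq1$, reweight the underlying probability by a function of $\eta_J$ so that $\xi=\eta_J-t_lz$ becomes uniform on $[-1,1]^J$. Call the new probability $\mathbb Q_l$. It has three properties.

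- The law of $h_y$ is unchanged, since $h_y\perp\!\!\!\perp\eta_J$.
- The vector $(Z,\epsilon_y,x_{X\setminus C})$ keeps its law and remains independent of $(\zeta_J,b,M)$, since the weight is a function of the latter.
- Almost surely $|\zeta_j-t_l|\le5/2$, and hence $M=l$.

Because $\Gamma z=0$, under $\mathbb Q_l$ we have

$$
x_J=\Gamma\xi+Z+d_{l,b},
$$

where the vectors $d_{l,b}$ depend only on $l$ and $b$ and are uniformly bounded.

The uniform density of $\xi$ is at most a constant times the original Gaussian density of $\zeta_J$. The law of $\Gamma\xi+Z$ is therefore at most a constant times the original law of $A\zeta_T$, a non-degenerate Gaussian. Bounded translates of this Gaussian are all dominated by one multiple of the Gaussian with twice its covariance.

Sum over the finitely many values of $b$. The laws of $(x_J,x_{X\setminus C})$ under all the $\mathbb Q_l$ are then bounded above by a single finite measure.

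These coordinates include every parent of $y$. Hence the Borel functions $f_y$ and $g_y$ defining $h_y$ have tight laws under $(\mathbb Q_l)$. So does $x_y=f_y+g_yh_y$.

On the other hand, $x_y=c_l(s)+\epsilon_y$ under $\mathbb Q_l$, and $(s,\epsilon_y)$ has a fixed non-degenerate Gaussian law. The event in (4) has probability tending to $2/3$. The laws of $x_y$ are therefore not tight, a contradiction. □

### A.6 Proofs of Theorem 3 and Corollary 2

**(a) implies (b).** This is Lemma 2(ii).

**(b) implies (c).** Let $m=\lceil n^{1/(4p)}\rceil$. Divide $\Omega_n=[-m,m)^p$ into cubes of side $1/m$. Let $\hat\rho_n$ be the histogram on these cubes, set to zero outside $\Omega_n$.

Count $\Omega_n^c$ as one more cell, and put $S_n=\sum_c|P_n(c)-P(c)|$. There are $O(\sqrt n)$ cells, so Cauchy–Schwarz gives $ES_n=O(n^{-1/4})$. McDiarmid's inequality and Borel–Cantelli give $S_n=O(n^{-1/4})$ almost surely.

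Averaging $\rho$ within the cubes changes it in $L^1$ by at most

$$
2^p\sup_{\|t\|_\infty\le1/m}\|\rho(\cdot+t)-\rho\|_1=O(m^{-\beta}).
$$

Thus, almost surely and for all large $n$,

$$
\|\hat\rho_n-\rho\|_1\le r_n:=1/\log n+P_n(\Omega_n^c),
$$

and $r_n\to0$ almost surely.

Accept $H$ if the $L^1$ distance from $\hat\rho_n$ to the set of regular densities that $H$ fits jointly is at most $r_n$. If $\rho$ belongs to that set, $H$ is eventually accepted. Otherwise $\rho$ has positive distance from it by (b), and $H$ is eventually rejected.

**No consistent test exists if $H$ is not arid.** Suppose a test were consistent on the laws of Lemma 3. Set $t_1=10$. Given $t_1,\dots,t_k$, choose $n_k>n_{k-1}$ such that the test accepts $H$ with probability at least $1-1/k$ on $n_k$ observations from $P^{(k)}$. Then choose $t_{k+1}\ge t_k+10$ with

$$
n_k\Pr(\zeta_j>t_{k+1}-4)\le1/k .
$$

Draws from $P^{(k)}$ and $P^{(\infty)}$ can be coupled to agree unless $\zeta_j>t_{k+1}-4$. On $n_k$ observations from $P^{(\infty)}$, the test therefore accepts $H$ with probability at least $1-2/k$. By Lemma 3(iii), this contradicts consistency. Hence (c) implies (a). Parts (i) and (ii) of Lemma 3 give the final assertion of the theorem. □

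*Proof of Corollary 2.* If all members of $\mathcal C$ are arid, run the finitely many tests above and return a cheapest accepted graph. Almost surely, all the tests are eventually correct.

For non-arid $H$, take $\mathcal C=\{H,H^+\}$. By Lemma 3, the models for finite $k$ are $\mathcal C$-minimal with graph $H$, and the model for $k=\infty$ is $\mathcal C$-minimal with graph $H^+$. A consistent estimator would give the test just excluded. □
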